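# Open-Loop Scheduling of Large Updates: Double-Length Bursts and a Sharp Factor of Two in Age of Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sources that send multi-packet updates to a base station over a shared uplink. Every link has a positive loss probability, lost packets are retransmitted, and a partly delivered update is never discarded. The best guarantee we know of for the weighted Age of Information (AoI) in this model is a factor of 3, and it belongs to a randomized policy that never observes the network. We ask what the best such *open-loop* schedule is. First, we express its AoI as a quadratic energy and obtain a lower bound that becomes exact as the largest share of any source tends to zero. Second, for any number of identical sources with $L$-packet updates, we show that round robin with a suitable burst length is within a factor $1+O(e^{-cL})$ of the best open-loop policy. For large $L$, this burst is about *twice* the mean transmission time of an update. Third, over all networks whose updates have at least $L$ packets, the worst ratio between the open-loop and closed-loop optima is $2+\Theta(L^{-1/2})$ as $L\to\infty$. Finally, for arbitrary update lengths and in the limit of vanishing shares, the worst ratio lies between 2.62 and 2.70.

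## I. Introduction

The Age of Information (AoI) measures how old the newest data held by a receiver is. An image or a point cloud occupies many packets, and it lowers the AoI only when its last packet arrives. Many uplinks assign their slots in advance, through a TDMA frame or periodic grants. Such a schedule cannot react to how far each source has progressed through its update.

Zhao, Tripathi and Kadota [1] studied $N$ sources with update lengths $L_i$ and link reliabilities $p_i$. Their strongest guarantee, a factor of 3, is for the Switching Randomized Policy (SRP), which draws a source independently in every slot. The SRP is open-loop: all its decisions could be made before the network starts. In this paper we ask: *what is the best open-loop schedule for multi-packet updates, and how much does it lose against a scheduler that sees the state?*

The answer cannot be guessed from reliable links. Consider many identical sources with $L=100$, served in turn with bursts of $B$ slots (Table I). If $p=1$, the burst $B=L$ carries exactly one update. If $p<1$, losses make the update boundaries drift relative to the bursts. A burst of $L$ slots then typically carries the end of one update and the beginning of the next. The long-run AoI nearly triples, however rare the losses are. The remedy is a burst long enough to contain a whole update wherever the boundaries fall.

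**Table I.** Average AoI divided by $N$, as $N\to\infty$, for $L=100$. The last column follows from (3), Theorem 5 and Corollary 9.

| Scheduling policy | $p=1$ | limit $p\uparrow1$ |
|---|---|---|
| Optimal closed-loop policy | 50 | 50 |
| Optimal SRP | 149.5 | 149.5 |
| Round robin, $B=1$ | 149 | 149 |
| Round robin, $B=100$ | 50 | 149 |
| Round robin, $B=199$ | 99.5 | **99.5** |

Our lower bound shows that no open-loop policy improves on the entry in bold.

**Main Contributions.** We work in the model of [1], with all $p_i<1$.

- We derive a lower bound for all open-loop policies, periodic or not (Theorem 3). It is a square-root law in which $L_i/p_i$ is replaced by an *effective airtime* $\kappa_i$. A deterministic schedule attains it as the largest share of a source tends to zero, uniformly in all other parameters (Theorem 6).
- We show that equal bursts attain $\kappa_i$ up to a relative error that is exponentially small in $L_i$, and we give an explicit asymptotically optimal burst length (Theorem 4). Round robin with the best burst is therefore nearly optimal among open-loop policies in symmetric networks of every size with long updates (Theorem 5).
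- For every network, we convert any closed-loop policy into an open-loop one at the cost of a factor $2+O(L_{\min}^{-1/2})$, where $L_{\min}=\min_i L_i$ (Theorem 7). Both the constant 2 and the order of the correction are best possible (Corollary 9).
- For any mix of large and small updates, as the shares tend to zero, we improve the factor 3 to 2.70 and show that no open-loop guarantee below 2.62 is possible (Proposition 8 and Corollary 9).

**Related Work.** Kadota *et al.* [2] analyzed randomized policies and square-root lower bounds for single-packet updates, and [1] extends this analysis to arbitrary lengths. Closed-loop policies for multi-packet updates also appear in [3], [4], without approximation ratios. A single link with feedback is treated in [5].

Open-loop scheduling with losses has been studied by Liyanaarachchi, Ulukus and Akar [6], [7], who design cyclic schedules. Single links without feedback are treated in [8], [9]. In these works each scheduled transmission carries its own update, so update boundaries cannot drift. For $L_i=1$, our bound reduces to the familiar cost of evenly spaced transmissions, and we claim no novelty in that case.

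Our energy minimization resembles the formation of cluster crystals by soft particles on a line. Sütő [10] and Edwin [11] proved such clustering for other families of kernels. We borrow the support-reduction step of Motzkin and Straus [12], the use of positive definite minorants as in [13], and rate-monotonic priorities [14].

Sec. II gives the model and Sec. III the lower bound. Secs. IV and V construct the policies, and Sec. VI compares them with closed-loop scheduling.

## II. Network Model

Time is slotted, with $t=1,2,\dots$. Source $i\in\{1,\dots,N\}$ has a weight $\alpha_i>0$, an update length $L_i\ge1$ and a reliability $p_i\in(0,1)$. Its *airtime* $\ell_i=L_i/p_i$ is the mean number of transmissions per update.

**Update Generation and Transmission.** The base station (BS) grants each slot to at most one source. That source sends one packet, which is received with probability $p_i$, independently of the past. A lost packet is sent again at the source's next grant. The received packets numbered $(m-1)L_i+1,\dots,mL_i$ form update $m$. An update is kept fresh until its first packet is received, and it is never replaced afterwards.

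**Age of Information.** Consider the last update of source $i$ completed before slot $t$. Let $\tau_i(t)$ be the slot in which its first packet was received, with $\tau_i(t)=0$ if there is no such update. The AoI is $h_i(t)=1+t-\tau_i(t)$. Apart from the initial condition, this is the AoI of [1].

The *window* $[s,t)$ consists of slots $s,\dots,t-1$. It is *void* for source $i$ if no update of $i$ has all its packets received in it. Then
$$h_i(t)=1+\#\{s\in\{1,\dots,t\}:[s,t)\text{ is void}\}.\tag{1}$$

**AoI Minimization Problem.** The cost of a policy $\pi$ is
$$J^\pi=\limsup_{T\to\infty}\frac1{TN}\sum_{t=1}^T\sum_{i=1}^N\alpha_i\,\mathbb E[h_i(t)].$$
Let $J^*$ be its infimum over all non-anticipative (closed-loop) policies. A policy is *open-loop* if its possibly random sequence of grants is independent of the channels. Let $J^*_{OL}$ be the infimum over open-loop policies. Only the scheduler is restricted; the sources still behave as described above.

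We use two results of [1]. The first is
$$J^*\ge L_B:=\frac1{2N}\Big(\sum_i\sqrt{\alpha_i\ell_i}\Big)^2.\tag{2}$$
The second is that the SRP with probabilities $\mu_i$ has cost
$$\frac1N\sum_i\alpha_i\Big(\frac{3L_i-1}{2p_i\mu_i}+1\Big).\tag{3}$$

The positive constants $c,C$ and those in $O(\cdot)$ are absolute, except in limits $T\to\infty$ or $N\to\infty$, where the other parameters are fixed. We drop the index $i$ when discussing one source.

## III. Lower Bound

**AoI as an Energy.** Let $Y_n\sim\mathrm{Bin}(n,p)$, and define
$$\psi(y)=\min\Big\{1,\frac{(2L-1-y)^+}{L}\Big\},\qquad \varphi(n)=\mathbb E\,\psi(Y_{|n|}),\quad n\in\mathbb Z.$$
The kernel $\varphi$ is nonincreasing in $|n|$, and $\varphi(0)=1$. The Bernoulli walk $(Y_n)$ spends on average $1/p$ steps at each level. Therefore
$$\bar\kappa:=\sum_{n\in\mathbb Z}\varphi(n)=\frac2p\sum_{y\ge0}\psi(y)-1=\frac{3L-1}p-1.\tag{4}$$
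For a finitely supported sequence $v\ge0$, put $|v|=\sum_nv_n$ and
$$Q(v)=\sum_{m,n}v_mv_n\,\varphi(m-n).$$

Given a deterministic schedule, let $G(t)$ count the grants to the source before slot $t$. For a horizon $T$, let $w_n=\#\{t\le T:G(t)=n\}$. These numbers are the gaps between consecutive grants.

**Proposition 1.** *For every $\varepsilon>0$ there is $m_0=m_0(\varepsilon,L,p)$ such that, for every deterministic schedule and all $s\le t$ with $G(s)\ge m_0$,*
$$1-\varepsilon\le\frac{\mathbb P([s,t)\text{ is void})}{\varphi(G(t)-G(s))}\le1+\varepsilon.\tag{5}$$
*If the gaps are bounded, then*
$$\sum_{t\le T}\mathbb E\,h(t)=T+\sum_{1\le s\le t\le T}\varphi(G(t)-G(s))+o(T)=\frac{3T+Q(w)}2+o(T).\tag{6}$$

*Proof.* Let $R\in\{0,\dots,L-1\}$ be the number of packets missing from a partly delivered update at the start of slot $s$, with $R=0$ if there is none. The window is void exactly when it contains fewer than $L+R$ receptions. Its number of receptions is binomial and independent of $R$. If $R$ is uniform, then $\mathbb P(y<L+R)=\psi(y)$.

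As a function of the number of grants, $R$ is an irreducible aperiodic random walk modulo $L$, because $0<p<1$. It converges to the uniform law, which gives (5).

The ratio in (5) is at most $L$ for every $s$. With bounded gaps, each $s$ contributes a bounded amount to the sum over $t$, and only finitely many $s$ have $G(s)<m_0$. So (1) gives the first equality in (6). Symmetrizing in $s$ and $t$ gives the second. ∎

**Effective Airtime.** Let $e(M)$ be the minimum of $Q(v)$ over $v\ge0$ supported on $\{1,\dots,M\}$ with $|v|=1$. By scaling, $1/e(M)$ is the maximum of $2|v|-Q(v)$ over all $v\ge0$ supported there. This maximum is subadditive in $M$, because $\varphi\ge0$. By Fekete's lemma we may define
$$\kappa=\lim_{M\to\infty}Me(M)=\sup_M Me(M).\tag{7}$$
Bursts of $B$ grants correspond to sequences concentrated on the multiples of $B$. We accordingly define
$$\beta(B)=B\sum_{j\in\mathbb Z}\varphi(jB),\qquad\beta=\min_{B\in\mathbb N}\beta(B).$$

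**Proposition 2.** *For all $L$ and $p$, we have $2\ell-1\le\kappa\le\beta\le\beta(1)=\bar\kappa<3\ell$.*

*Proof.* The upper bounds come from test sequences, and the lower bound from a convex minorant of $\varphi$. See Appendix A. ∎

Thus $\kappa=2/p-1$ when $L=1$. For fixed $L$ and $p\uparrow1$, both $\kappa$ and $\beta(2L-1)$ tend to $2L-1$.

**Theorem 3.** *Let*
$$f_i(\mu)=\frac32+\bar\kappa_i\Big(1-\frac\mu2\Big)+\kappa_i\frac{(1-\mu)^2}{2\mu}.$$
*Every network satisfies*
$$J^*_{OL}\ \ge\min_{\mu_i>0,\ \sum_i\mu_i\le1}\frac1N\sum_i\alpha_if_i(\mu_i)\ \ge\ L_{OL}:=\frac1{2N}\Big(\sum_i\sqrt{\alpha_i\kappa_i}\Big)^2.$$

*Proof.* We split each gap into one slot and an excess, and apply (7) to the excess. See Appendix B. ∎

## IV. Burst Policies

### A. The Optimal Burst Length

Definition (7) allows bursts of unequal lengths, unequal pauses and aperiodic patterns. For long updates, this freedom gains almost nothing. Let $\Phi$ be the standard normal distribution function, and put
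$$z_*=\Phi^{-1}(3/4)=0.674\ldots,\qquad\gamma=4\sqrt2\,\Phi'(z_*)=1.797\ldots$$

**Theorem 4.** *For all $L\ge1$ and $p\in(0,1)$,*
$$\kappa\le\beta\le(1+Ce^{-cL})\,\kappa,\tag{8}$$
$$\frac\kappa\ell=2+\gamma\sqrt{\frac{1-p}L}+O\Big(\frac1L\Big).\tag{9}$$
*Expansion (9) also holds for $\beta(B^\circ)/\ell$, where*
$$B^\circ=\Big\lceil\frac{2L+z_*\sqrt{2L(1-p)}}{p}\Big\rceil.$$

*Proof.* For large $L$, a minimizer for a slightly flattened kernel has a sparse support. Its energy can then be bounded one pair of neighbors at a time. This leaves a minimization in one variable, of newsvendor type. See Appendix C. ∎

In words, the burst should last about as long as the upper quartile of the time needed to send *two* updates.

### B. Symmetric Networks

Let $\mathrm{RR}(B)$ be the schedule that visits the sources cyclically and grants each of them $B$ consecutive slots.

**Theorem 5.** *For any $N\ge1$ identical sources with unit weights,*
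$$J^{\mathrm{RR}(B)}=\frac32+\bar\kappa\Big(1-\frac1{2N}\Big)+\beta(B)\frac{(N-1)^2}{2N}.$$
*If $B$ minimizes $\beta(B)$, a choice that does not depend on $N$, then $J^{\mathrm{RR}(B)}\le(1+Ce^{-cL})J^*_{OL}$.*

*Proof.* Away from the ends of the horizon, $w_n=1+(N-1)B$ when $B$ divides $n$, and $w_n=1$ otherwise. A period of $NB$ slots therefore contributes
$$B\bar\kappa+2(N-1)B\bar\kappa+(N-1)^2B\beta(B)$$
to $Q(w)$, and (6) gives the formula.

The function $f$ is convex and decreasing on $(0,1]$, so Theorem 3 gives $J^*_{OL}\ge f(1/N)$. This is the same formula with $\kappa$ in place of $\beta(B)$. Now apply (8). ∎

### C. Large Heterogeneous Networks

Define the largest share of a source by
$$\rho=\max_i\frac{\sqrt{\alpha_i\ell_i}}{\sum_j\sqrt{\alpha_j\ell_j}}.$$
In a *Staggered policy*, the BS generates for each source a fixed periodic sequence of requests for slots. In each slot it serves a pending request whose source has the shortest period. This is a deterministic open-loop schedule.

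**Theorem 6.** *There is an absolute $\rho_0>0$ such that every network with $\rho\le\rho_0$ has a Staggered policy of cost at most $(1+C\rho^{1/15})L_{OL}$. If each source must release all requests of a period at once, the same bound holds with $\beta_i$ in place of $\kappa_i$.*

*Proof.* We round the periods to a geometric grid. We then offset sources of equal period so that their total load is nearly constant. Each request waits only a small fraction of its own period. See Appendix D. ∎

Hence $J^*_{OL}/L_{OL}\to1$ as $\rho\to0$, with no restriction on the spread of lengths, weights or reliabilities. We have not optimized the rate.

## V. Doubling Policy

We now allow arbitrary shares. Given any policy $\pi$, its *Doubling policy* begins with a finite warm-up in which source $i$ receives $m_0(1/L_i,L_i,p_i)$ grants. The BS then simulates $\pi$ on private, independent channels and repeats every simulated decision in two consecutive real slots. The result is open-loop.

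**Theorem 7.** *If $L_{\min}\ge3$ and $J^\pi<\infty$, the Doubling policy has cost at most $(2+C/\sqrt{L_{\min}})J^\pi$. For every network,*
$$J^*_{OL}\le\big(2+C/\sqrt{L_{\min}}\big)J^*.$$

*Proof.* The doubled slots of a simulated update contain a real update with probability $1-O(L^{-1/2})$. The difficulty is that $\pi$ may choose its next pause according to how long that update took. We handle this dependence with a second-moment bound. See Appendix E. ∎

## VI. The Price of Open-Loop Scheduling

**Proposition 8.** *For all $L$ and $p$, we have $\kappa/\ell\le2.70$. For $L=3$, we have $\liminf_{p\to0}\kappa/\ell\ge2.62$.*

*Proof.* The upper bound uses bursts of mean length $(2L-1)/p$. The lower bound uses an explicit positive definite minorant. See Appendix F. ∎

**Corollary 9.**

1. *If $\rho\le\rho_0$, then $J^*_{OL}\le(2.70+C\rho^{1/15})J^*$.*
2. *For $N$ identical sources with fixed $L$ and $p$, the ratio $J^*_{OL}/J^*$ tends to $\kappa/\ell$ as $N\to\infty$. The corresponding ratio for the optimal SRP tends to $3-1/L$.*
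3. *Let $\Gamma(L)$ be the supremum of $J^*_{OL}/J^*$ over all networks with $L_{\min}\ge L$. Then*
$$2+\frac\gamma{\sqrt L}-\frac CL\ \le\ \Gamma(L)\ \le\ 2+\frac C{\sqrt L}.$$

*Proof.* Part 1 follows from Theorem 6, Proposition 8 and (2).

For part 2, take unit weights and serve the sources in turn, each until it completes one update. The time between deliveries of a source has mean $N\ell$ and variance $O(N)$, and the mean age at delivery is $O(1)$. This closed-loop policy costs $N\ell/2+O(1)$, so $J^*\sim N\ell/2$ by (2). Theorems 3 and 6 give $J^*_{OL}\sim N\kappa/2$. Formula (3) gives the claim about the SRP.

Part 3 follows from Theorem 7, and from part 2 and (9) with $p\to0$. ∎

**Remark 10.** The limiting price $\kappa/\ell$ is not monotone in the update length. For small $p$, it is below 2 at $L=1$ and above 2.6 at $L=3$, and it returns to 2 as $L\to\infty$.

## VII. Conclusion

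When updates span many packets and are never discarded, any positive loss rate removes the alignment between a fixed schedule and the update boundaries. We determined the resulting optimal AoI asymptotically for networks with small shares, and up to a relative error exponentially small in $L$ for all symmetric networks. For long updates, bursts of twice the airtime are nearly optimal in both settings. Over all networks with long updates, the worst-case price of ignoring the state tends to 2.

We have not determined the exact value of $\sup\kappa/\ell\in[2.62,2.70]$, nor $\Gamma(L)$ for small $L$. Our lower bounds do not cover sources that may discard or postpone updates in order to realign with the schedule.

## References

[1] Z. Zhao, V. Tripathi and I. Kadota, "Optimizing age of information in networks with large and small updates," arXiv:2503.23658, 2025.

[2] I. Kadota *et al.*, "Scheduling policies for minimizing age of information in broadcast wireless networks," *IEEE/ACM Trans. Netw.*, vol. 26, no. 6, 2018.

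[3] B. Zhou and W. Saad, "Minimum age of information in the Internet of Things with non-uniform status packet sizes," *IEEE Trans. Wireless Commun.*, vol. 19, no. 3, 2020.

[4] A. Mukherjee, J. Kuri and C. Singh, "Lagrange index based scheduling for minimizing age of updates from heterogeneous sources," arXiv:2604.18077, 2026.

[5] A. Javani, M. Zorgui and Z. Wang, "On the age of information in erasure channels with feedback," arXiv:1911.05840, 2019.

[6] S. Liyanaarachchi, S. Ulukus and N. Akar, "Minimizing the age of two heterogeneous sources with packet drops via cyclic schedulers," arXiv:2401.12962, 2024.

[7] S. Liyanaarachchi, S. Ulukus and N. Akar, "Cyclic scheduler design for minimizing age of information in massive scale networks susceptible to packet errors," arXiv:2406.15541, 2024.

[8] E. Najm, E. Telatar and R. Nasser, "Optimal age over erasure channels," arXiv:1901.01573, 2019.

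[9] M. Wegener and E. A. Jorswieck, "Open-loop transmission with discrete blocklengths: Characterization of AoI-optimal schedules," arXiv:2608.02231, 2026.

[10] A. Sütő, "Superimposed particles in 1D ground states," arXiv:1009.0431, 2010.

[11] R. Edwin, "Distribution of points on the real line under a class of repulsive potentials," arXiv:2405.11428, 2024.

[12] T. S. Motzkin and E. G. Straus, "Maxima for graphs and a new proof of a theorem of Turán," *Canad. J. Math.*, vol. 17, 1965.

[13] H. Cohn and A. Kumar, "Universally optimal distribution of points on spheres," *J. Amer. Math. Soc.*, vol. 20, 2007.

[14] C. L. Liu and J. W. Layland, "Scheduling algorithms for multiprogramming in a hard-real-time environment," *J. ACM*, vol. 20, 1973.

[15] L. Goldstein, "Bounds on the constant in the mean central limit theorem," *Ann. Probab.*, vol. 38, 2010.

## Appendix A. Proof of Proposition 2

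Write $Q_\chi$ for the quadratic or bilinear form with kernel $\chi$.

**Lemma 11.** *If $\chi\le\varphi$ is even, summable and positive semidefinite on $\mathbb Z$, then $\kappa\ge\sum_n\chi(n)$.*

*Proof.* Let $S=\sum_n\chi(n)$, and let $v$ attain $e(M)$. Let $I$ be $\{1,\dots,M\}$ extended by $\lceil\sqrt M\rceil$ points on each side. As $M\to\infty$, we have $Q_\chi(v,\mathbf 1_I)=S+o(1)$ and $Q_\chi(\mathbf 1_I)=(S+o(1))M$. Expanding $Q_\chi(v-\mathbf 1_I/M)\ge0$ gives $e(M)\ge Q_\chi(v)\ge(S-o(1))/M$. ∎

The function $\psi_0(y)=(1-y/(2L-1))^+$ is convex and at most $\psi$. Put $\chi(n)=\mathbb E\,\psi_0(Y_{|n|})$. On $n\ge0$, a second difference of $\chi$ is $p^2$ times an expected second difference of $\psi_0$. So $\chi$ is convex there, and it decays exponentially.

It follows that $\chi$ is a nonnegative combination of the positive semidefinite kernels $(a-|n|)^+$, $a\in\mathbb N$. As in (4), its sum is $2L/p-1$. Lemma 11 gives $\kappa\ge2\ell-1$.

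Taking $v$ uniform on $\{B,2B,\dots,KB\}$ gives $KB\,e(KB)\le\beta(B)$. Hence $\kappa\le\beta$. The remaining inequalities follow from (4). ∎

## Appendix B. Proof of Theorem 3

Let $V_T$ be the smallest expected average cost over horizon $T$ among deterministic schedules. Conditioning on the grants shows that $J^*_{OL}\ge V:=\liminf_TV_T$. Round robin shows that $V<\infty$.

Choose horizons and optimal schedules along which $V_T\to V$ and $G_i(T)/T\to\mu_i$ for every $i$. Then $\sum_i\mu_i\le1$.

Fix a source and put $M=G(T)$. A window without grants is void, so
$$\sum_nw_n^2\le2\sum_{t\le T}\mathbb E\,h(t)=O(T).$$
Thus $\max_nw_n=O(\sqrt T)$. Also $T^2\le(M+1)\sum_nw_n^2$, so $\mu>0$.

Fix $\varepsilon>0$ and let $I=\{m_0,\dots,M\}$. On $I$ write $w=1+v$, and set $v=0$ elsewhere. Then $v\ge0$ and $|v|=(1-\mu)T+o(T)$. Keeping only the windows with $G(s)\ge m_0$, we obtain from (1) and (5)
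$$\sum_{t\le T}\mathbb E\,h(t)\ge T+\frac{1-\varepsilon}2\big(T+Q(\mathbf 1_I+v)\big)-o(T).$$

We have $\sum_{n\in I}\varphi(m-n)\ge\bar\kappa-\varepsilon$ for all but a bounded number of $m\in I$. The exceptional indices carry mass $O(\sqrt T)$. Also $Q(v)\ge|v|^2e(M+1)$. Therefore
$$\frac{Q(\mathbf 1_I+v)}T\ge(\bar\kappa-\varepsilon)\big(\mu+2(1-\mu)\big)+\kappa\frac{(1-\mu)^2}\mu-o(1).$$
Letting $\varepsilon\to0$ gives $V\ge\frac1N\sum_i\alpha_if_i(\mu_i)$.

Finally,
$$f(\mu)=\frac32+\frac{\kappa}{2\mu}+(\bar\kappa-\kappa)\Big(1-\frac\mu2\Big)\ge\frac\kappa{2\mu},$$
and the Cauchy–Schwarz inequality gives the bound $L_{OL}$. ∎

## Appendix C. Proof of Theorem 4

**Step 1: An energy inequality.**

**Lemma 12.** *Let $g:\mathbb Z\to[0,1]$ be even with $g(0)=1$, and let $k>0$. Suppose that*

*(i) $g(d)\ge\min\{1,(k/d-1)/2\}$ for all integers $d\ge1$;*

*(ii) $(g(d)+g(d'))^2\ge2+2g(d+d')$ for all integers $d,d'>k/3$ with $d+d'<k$.*

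*Then $Q_g(v)\ge|v|^2/(M/k+2)$ for every $v\ge0$ supported on $\{1,\dots,M\}$.*

*Proof.* By scaling, it suffices to show that $2|v|-Q_g(v)\le M/k+2$. The left side has a maximum, since $Q_g(v)\ge\sum_n v_n^2$. Choose a maximizer with the smallest support $x_0<\dots<x_r$, and let $a_0,\dots,a_r$ be its values.

The matrix $(g(x_i-x_j))$ is positive definite. Indeed, the gradient of the objective vanishes on the support. If a nonzero direction had a nonpositive quadratic form, we could follow it or its negative to a smaller support without decreasing the objective.

By (i) and the direction $(1,-1)$, every gap of the support exceeds $k/3$. For consecutive gaps $d,d'$, the direction $(1,-g(d)-g(d'),1)$ has quadratic form $2+2g(d+d')-(g(d)+g(d'))^2$. So (ii) forces $d+d'\ge k$.

Put $\delta_j=\min\{1,(x_j-x_{j-1})/k\}$. We have shown that
$$\delta_j>\tfrac13,\qquad\delta_j+\delta_{j+1}\ge1,\qquad2g(x_j-x_{j-1})\ge1/\delta_j-1.$$
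Dropping interactions between non-neighbors gives
$$Q_g(v)-2|v|+\sum_{j=1}^r\delta_j\ge\sum_{j=1}^rF(a_{j-1},a_j,\delta_j)+\Big(\frac{a_0^2}2-a_0\Big)+\Big(\frac{a_r^2}2-a_r\Big),\tag{10}$$
where $F(a,b,\delta)=\frac12(a-b)^2+ab/\delta-a-b+\delta$.

With $y=1-a/\delta$ and $z=1-b/\delta$, we claim that
$$F=\frac{\delta^2}2(y^2+z^2)+\delta(1-\delta)yz\ \ge\ \Big(\delta-\frac12\Big)\big((y^+)^2+(z^+)^2\big).$$
If $yz\ge0$, this follows from $\delta^2/2\ge\delta-\frac12$. If $y>0>z$, it follows from the identity
$$F=\tfrac12\big(\delta z+(1-\delta)y\big)^2+\big(\delta-\tfrac12\big)y^2.$$
The remaining case is symmetric.

Thus each adjacent gap $\delta$ assigns to a point of value $a$ the amount $(\delta-\frac12)((1-a/\delta)^+)^2$. At an interior point the two amounts have a nonnegative sum. To see this, suppose that $\delta<\frac12$. The other gap then satisfies $\delta'-\frac12\ge\frac12-\delta$ and $(1-a/\delta')^+\ge(1-a/\delta)^+$.

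Each endpoint receives at least $-\frac16$, and $a^2/2-a\ge-\frac12$. The right side of (10) is therefore at least $-\frac43$. Since $\sum_j\delta_j\le M/k$, the lemma follows. ∎

**Step 2: Proof of (8).** For bounded $L$, all claims of Theorem 4 follow from Proposition 2 and the bound $\beta(B)\le B+\bar\kappa$, which holds by monotonicity of $\varphi$. So assume that $L$ is large.

Let $\Lambda(x)=\min\{1,(2-x)^+\}$. This function is 1-Lipschitz, and $\psi(y)=\Lambda((y+1)/L)$. Hence
$$|\varphi(d)-\Lambda(d/\ell)|\le\frac{1+\sqrt{dp}}L.\tag{11}$$
Let $\eta=1-\varphi(\lfloor4\ell/5\rfloor)$. By the Chernoff bound, $\eta\le\mathbb P(Y_{\lfloor4\ell/5\rfloor}\ge L)\le e^{-cL}$. Define
$$g=\min\Big\{1,\frac\varphi{1-\eta}\Big\},\qquad k=\min_{d\in\mathbb N,\ d>4\ell/5}d\,(1+2\varphi(d)),$$
and let $B$ attain the minimum. Condition (i) holds, because $g\ge\varphi$ everywhere and $g(d)=1$ for $0\le d\le4\ell/5$.

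On $[4/5,\infty)$, the function $x(1+2\Lambda(x))$ has its unique minimum, equal to 2, at $x=2$. By (11) and $\ell\ge L$, both $k/\ell$ and $B/\ell$ tend to 2 as $L\to\infty$, uniformly in $p$.

For (ii), consider $\frac23\le x\le x'$ with $x+x'\le2$, and the quantity
$$(\Lambda(x)+\Lambda(x'))^2-2-2\Lambda(x+x').$$
If $x'\le1$, it is at least $\frac23$. Otherwise $x<1$, $x'\le\frac43$ and $x+x'>\frac53$, so it is at least $\frac{25}9-\frac83=\frac19$. By continuity and (11), condition (ii) holds for all large $L$, uniformly in $p$.

Since $\varphi\ge(1-\eta)g$, Lemma 12 gives $\kappa\ge(1-\eta)k$.

For $d\ge3\ell/2$ and $j\ge2$, the Chernoff bound gives $\varphi(jd)\le\mathbb P(Y_{jd}<2L)\le e^{-cjL}$. Thus
$$\beta(d)=d\,(1+2\varphi(d))\,(1+O(e^{-cL})).\tag{12}$$
Taking $d=B$ proves (8), and shows that $\kappa=k(1+O(e^{-cL}))$.

**Step 3: Proof of (9).** Let $3\ell/2\le d\le3\ell$ and $x=dp-2L$. We have $L\psi(y)=(2L-1-y)^+-(L-1-y)^+$. The Chernoff bound then gives $L\varphi(d)=\mathbb E(2L-Y_d)^++O(1)$. Hence
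$$pd\,(1+2\varphi(d))=2L+x+\Big(4+\frac{2x}L\Big)\mathbb E(2L-Y_d)^++O(1).\tag{13}$$
By Jensen's inequality, (13) is at least $2L+|x|-O(1)$. For $|x|\le1$, it is $2L+O(\sqrt L)$. So the minimizer has $|x|=O(\sqrt L)$.

The mean central limit theorem [15] states that the Wasserstein-1 distance between a sum of i.i.d. centered variables $X_j$ and the normal law of equal variance is at most $\mathbb E|X_1|^3/\mathbb EX_1^2$. For centered Bernoulli variables this is at most 1. Let $\sigma=\sqrt{2L(1-p)}$, and let $Z$ be standard normal. For $|x|=O(\sqrt L)$, the standard deviation of $Y_d$ is $\sigma+O(1)$, so (13) equals
$$2L+x+4\,\mathbb E(\sigma Z-x)^++O(1).$$

The function $x+4\mathbb E(\sigma Z-x)^+$ is convex and 3-Lipschitz. It is minimized at $x=z_*\sigma$, where it equals $4\sigma\Phi'(z_*)$. The choice $d=B^\circ$ puts $x$ within distance 1 of this point. Together with (12), this proves (9) and the claim about $B^\circ$. ∎

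## Appendix D. Proof of Theorem 6

Let $\varepsilon=\rho^{1/15}\le\frac14$, and let $\rho_i=\sqrt{\alpha_i\kappa_i}/\sum_j\sqrt{\alpha_j\kappa_j}$. Since $\ell_i\le\kappa_i\le3\ell_i$, we have $\rho_i\le\sqrt3\rho$.

**Step 1: Request patterns.** For each source, put $b=\lceil\ell/\varepsilon\rceil$, $M=\lceil b/\varepsilon\rceil$ and $m=M+b=O(\ell/\varepsilon^2)$. Take $v$ attaining $e(M)$, append $b$ zeros, and extend it with period $m$. Its energy per period satisfies
$$Q^\circ:=\sum_{n=1}^m\sum_{n'\in\mathbb Z}v_nv_{n'}\varphi(n-n')\le\frac\kappa M+2\sum_{j\ge1}\varphi(jb).$$
The Chernoff bound gives $\varphi(jb)\le e^{-j/(8\varepsilon)}$. Hence $mQ^\circ\le(1+O(\varepsilon))\kappa$.

Let $P_i$ be the smallest power of $1+\varepsilon$ that is at least $m_i/((1-\varepsilon)\rho_i)$. Source $i$ releases requests at real times $r_n$, $n\in\mathbb Z$, with $r_n-r_{n-1}=P_iv_n$. This sequence has period $P_i$ and rate $\mu_i=m_i/P_i\le(1-\varepsilon)\rho_i$. We are still free to shift it.

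**Step 2: Offsets.** The number of requests of source $i$ in $[x,y)$ can be written as
$$A_i(x,y)=\mu_i(y-x)+\Delta_i(y)-\Delta_i(x),$$
where $\Delta_i$ has period $P_i$, has mean zero, and satisfies $|\Delta_i|\le m_i$.

Let $\Delta$ be the sum of the $\Delta_i$ over the sources with a given period $P$. Under independent uniform shifts,
$$\mathbb E\int_0^P\Delta^2\le P^3\sum_i\mu_i^2\le\sqrt3\,\rho P^3.$$
Fix shifts for which the integral obeys this bound.

We have $|\Delta|\le P$, and $\Delta(y)\ge\Delta(x)-(y-x)$ for $y\ge x$. If $|\Delta|$ takes the value $H$, integrating on the appropriate side of that point gives $\int_0^P\Delta^2\ge H^3/3$. Thus $|\Delta|\le2\rho^{1/3}P$.

Now sum over the geometric grid of periods. Any interval of length $x$ contains at most
$$(1-\varepsilon)x+5\rho^{1/3}P/\varepsilon\tag{14}$$
requests from sources of period at most $P$.

**Step 3: Delays.** Only requests with $r_n\ge1$ are queued, and they become available in slot $\lceil r_n\rceil$. Consider a maximal run of slots serving sources of period at most $P$, starting at $t_0$. The requests served in its first $x$ slots were released in $(t_0-1,t_0+x-1]$. By (14),
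$$x\le D:=5\rho^{1/3}P/\varepsilon^2.$$
So a request of period $P$ released at time $r\ge1$ is served in $[r,r+D)$. In particular, the gaps are bounded, and $G(t)-G(s)\ge A(s,t-D)$ for $1\le s\le t-D$.

**Step 4: AoI.** Let $a(y)=\int_{-\infty}^y\varphi(A(x,y))\,dx$. Splitting both $x$ and $y$ at the request times shows that $a$ has mean $PQ^\circ/2$ over a period. Monotonicity of $\varphi$ gives
$$\sum_{s=1}^t\varphi(G(t)-G(s))\le D+2+a(t-D)\le D+3+\int_{t-1}^ta(y-D)\,dy.$$
By (6), the average AoI of source $i$ is at most $4+D+P_iQ^\circ/2$.

The last term is at most $(1+O(\varepsilon))\kappa_i/(2\rho_i)$. The first two terms are $O(\rho+\rho^{1/3}\varepsilon^{-4})\,\kappa_i/\rho_i=O(\varepsilon)\,\kappa_i/\rho_i$. Since $\sum_i\alpha_i\kappa_i/(2N\rho_i)=L_{OL}$, the first claim follows.

For the second claim, take $m=B$ minimizing $\beta(B)$, and let $v$ have one unit mass per period. Then $mQ^\circ=\beta$ and $m\le\beta\le3\ell$. The same proof applies with $\beta_i$ in place of $\kappa_i$. ∎

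## Appendix E. Proof of Theorem 7

Fix a source with $L\ge3$ and a simulated horizon $T$. Here $G$ counts simulated grants. Let $H$ be the number of void simulated windows with $1\le s\le t\le T$. By (1), $T+\mathbb EH=\sum_{t\le T}\mathbb E\,h^\pi(t)=O(T)$.

**Step 1: Simulated windows.** Generate the simulated channel from an infinite i.i.d. sequence, using one entry per grant. Let $n_m$ count the entries from the first reception of update $m$ through its last, inclusive. The $n_m$ are i.i.d., and each is 1 plus a sum of $L-1$ geometric variables of mean $1/p$. Put
$$\xi_{m,j}=\varphi\big(2(n_m+\dots+n_{m+j-1})\big),\qquad\theta=\sum_{j\ge1}\big(\mathbb E\,\xi_{1,j}^2\big)^{1/2}.$$

Let $a_m$ and $b_m$ be the slots of the first and last receptions of update $m$, both truncated at $T$, with $a_0=0$. Set $x_m=a_m-a_{m-1}$ and $y_m=b_{m+1}-b_m$. A window is void if both $s$ and $t$ lie in $(a_{m-1},a_m]$, or if both lie in $(b_m,b_{m+1}]$. Therefore
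$$\sum_mx_m^2\le2H,\qquad\sum_my_m^2\le2H.$$

At most $x_my_{m+j-1}$ windows contain exactly the updates $m,\dots,m+j-1$. Each such window has $\varphi(2G(t)-2G(s))\le\xi_{m,j}$.

The variable $x_m$ is determined by the first reception of update $m$ and what precedes it. The variable $\xi_{m,j}$ depends only on later entries of the sequence. So these two are independent, and the Cauchy–Schwarz inequality gives
$$\mathbb E\sum_mx_m\xi_{m,j}\,y_{m+j-1}\le\Big(\mathbb E\sum_mx_m^2\xi_{m,j}^2\Big)^{1/2}\Big(\mathbb E\sum_my_m^2\Big)^{1/2}\le2\big(\mathbb E\,\xi_{1,j}^2\big)^{1/2}\,\mathbb EH.$$
Summing over $j$ and adding the void windows, we obtain
$$\mathbb E\sum_{1\le s\le t\le T}\varphi(2G(t)-2G(s))\le(1+2\theta)\,\mathbb EH.\tag{15}$$

**Step 2: Bounding $\theta$.** Given $n_1$, let $Y\sim\mathrm{Bin}(2n_1,p)$. Then $\mathbb EY=2L-2+2p$ and
$$\operatorname{Var}Y=2(1-p)(L-1+p)+4(1-p)(L-1)\le6L-4.$$
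Since $\psi(Y)\le|2L-1-Y|/L$, Jensen's inequality gives $\mathbb E\,\xi_{1,1}^2\le6/L$.

For $j\ge2$,
$$\mathbb E\,\xi_{1,j}^2\le\mathbb P(n_1+\dots+n_j<0.6j\ell)+\mathbb P(Y_{\lceil1.2j\ell\rceil}<2L).$$
The first event requires $j(L-1)\ge2jL/3$ successes in at most $0.6j\ell$ trials. The second requires fewer than $jL$ successes when the mean is at least $1.2jL$. By the Chernoff bound, both have probability at most $e^{-cjL}$. Hence $\theta=O(L^{-1/2})$.

**Step 3: Real windows.** Number the real slots after the warm-up from 1. For $1\le s'\le t'\le2T$, put $s=\lfloor s'/2\rfloor+1$ and $t=\lceil t'/2\rceil$. Except for the $T$ pairs in which $s'=t'$ is even, we have $s\le t$, and $[s',t')$ contains both copies of every slot of $[s,t)$. Each pair $(s,t)$ arises at most four times.

Condition on the simulation and apply (5) with $\varepsilon=1/L$. By (15), the number $H'$ of void real windows of this kind satisfies
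$$\mathbb EH'\le(1+1/L)\big(T+4(1+2\theta)\,\mathbb EH\big)=O(T).$$

It remains to count windows that start during the warm-up. Let $R$ be the number of $t'\le2T$ for which $[1,t')$ is void. Then $R^2\le2H'$, so $\mathbb ER=O(\sqrt T)$. The warm-up has a fixed length, so these windows contribute $O(\sqrt T)$ in expectation. By (1),
$$\frac1{2T}\sum_{t'\le2T}\mathbb E\,h(t')\le2\Big(1+\frac1L\Big)(1+2\theta)\,\frac{T+\mathbb EH}T+o(1).$$

Summing over the sources proves the first claim. Taking the infimum over $\pi$ proves the second when $L_{\min}\ge3$. When $L_{\min}\le2$, optimizing (3) gives $J^*_{OL}\le3L_B+\frac1N\sum_i\alpha_i\le5L_B\le5J^*$, which suffices for large enough $C$. ∎

## Appendix F. Proof of Proposition 8

**Upper bound.** For $L\le3$, Proposition 2 and (4) give $\kappa/\ell<8/3$. Let $L\ge4$, $m=2L-1$ and $b=m/p$. Take $v$ uniform on the points $\lfloor jb+U\rfloor$, $1\le j\le K$, where $U$ is uniform on $[0,1)$.

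Two points whose indices differ by $j$ are at distance $\lfloor jb\rfloor$ or $\lceil jb\rceil$, with mean $jb$. The number of receptions in that many trials is distributed as a sum of independent Bernoulli variables with total mean $jm$. It is therefore dominated in convex order by $\mathrm{Poi}(jm)$.

We have $\psi(y)\le(m-y)^+/L$. Averaging $Q(v)$ over $U$ and letting $K\to\infty$ gives
$$\frac\kappa\ell\le\frac mL\Big(1+\frac2L\sum_{j\ge1}g_j\Big),\qquad g_j=\mathbb E\big(m-\mathrm{Poi}(jm)\big)^+.$$

Let $u_m=e^{-m}m^m/m!\le(2\pi m)^{-1/2}$. Then $g_1=mu_m$, and for $j\ge2$,
$$g_j\le\mathbb P(\mathrm{Poi}(jm)=m)\sum_{r\ge1}rj^{-r}=u_m\,(je^{1-j})^m\frac j{(j-1)^2}.$$
For $m\ge7$, these bounds sum to at most $0.235\,u_m\le0.034\,g_1$. Hence
$$\frac\kappa\ell\le2-\frac1L+2.068\,\frac{m^2u_m}{L^2}.$$

For $L=4$, we have $u_7<0.1491$, and the bound is below 2.695. For $L\ge5$, put $x=L^{-1/2}$. The bound is at most $2-x^2+0.826\,x(2-x^2)^{3/2}$. This function increases on $[0,5^{-1/2}]$ and is below 2.693 at the right endpoint.

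**Lower bound.** Let $L=3$ and $\lambda=-\ln(1-p)$. The variable $Y_n$ is stochastically dominated by $\mathrm{Poi}(\lambda n)$. Since $\psi$ is nonincreasing, $\varphi(n)\ge\chi(\lambda n)$, where
$$\chi(x)=e^{-|x|}\Big(\sum_{y=0}^4\psi(y)\frac{|x|^y}{y!}-\frac{x^2(|x|-5)^2}{200}\Big)=e^{-|x|}\sum_{y=0}^4c_y\frac{|x|^y}{y!}$$
and $(c_0,\dots,c_4)=(1,1,\frac34,\frac{29}{30},\frac{16}{75})$.

The Fourier transform of $\chi$ is $2\sum_yc_y\operatorname{Re}(1-\mathrm i\omega)^{-y-1}$. With $s=1/(1+\omega^2)$, the five real parts are
$$s,\quad2s^2-s,\quad4s^3-3s^2,\quad8s^4-8s^3+s^2,\quad16s^5-20s^4+5s^3.$$
Therefore
$$\hat\chi(\omega)=\frac{2s^2}3\big(2.15-11s+10.4s^2+10.24s^3\big).$$

At $s=0.35$, the cubic has value $0.01304$ and derivative $0.0432$. Its second derivative is at least $20.8$ for $s\ge0$. So on $s\ge0$ it is at least $0.01304-0.0432^2/41.6>0$.

Hence $\chi$ is positive definite, and Lemma 11 gives $\kappa\ge\sum_n\chi(\lambda n)$. As $p\to0$, we have $p\sum_n\chi(\lambda n)\to\hat\chi(0)=7.86$. Thus $\liminf_{p\to0}\kappa/\ell\ge7.86/3=2.62$. ∎
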